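# Efficient Self-Training of Halfspaces with the Compatibility Label Bound on Every Distribution, under Massart Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under low-density separation, the number of labels needed to learn a halfspace is governed by $\log N$, where $N$ counts the essentially different hyperplanes with a large margin on the unlabeled data. The known way to attain this bound enumerates these hyperplanes, and finding even one is NP-hard. We give a polynomial-time algorithm that attains the bound on every marginal distribution, up to logarithmic factors and a relaxation of the margin that does not depend on the dimension.

Suppose that the target has margin $\gamma$ on all but an $\epsilon$ fraction of the data, and count the hyperplanes at margin of order $\epsilon^2\gamma$. Without noise, the algorithm reaches error $O(\epsilon)$ from $O(\epsilon^{-1}\log N\,\log^2\frac1{\gamma\epsilon})$ labels. Under Massart noise of fixed rate $\eta<1/2$, it reaches error $\eta+O(\epsilon)$ with $\epsilon^{-2}$ in place of $\epsilon^{-1}$. Any learner of the relaxed class needs $\Omega(\log N)$ labels, even if it knows the marginal. We also show that the gain over supervised learning can be exponential, and that efficient statistical-query algorithms cannot do with a relaxation of $\epsilon^{o(1)}$.

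## 1 Introduction

Much of the theory of semi-supervised learning rests on the compatibility model of Balcan and Blum (2010). In this model, unlabeled data discard the hypotheses that fit the marginal distribution badly, and labels choose among the rest. If the remaining hypotheses have an $\epsilon$-cover of size $N$, then $O(\epsilon^{-1}\log N)$ noise-free labels suffice for error $O(\epsilon)$. This guarantee holds for every distribution, but it ignores running time. Blum and Balcan (2007) asked for efficient algorithms in the model.

For halfspaces, the main notion of compatibility is low-density separation: few examples lie near the decision boundary. It motivates transductive support vector machines (Joachims, 1999) and margin-based self-training. Karnin et al. (2012) proved that maximizing the margin on unlabeled points is NP-hard. They also gave an approximation algorithm that returns one hyperplane with a relaxed margin, which need not be related to the target. Label savings have been quantified in specific mixture models (Frei et al., 2022; Țifrea et al., 2023; Azar and Nadler, 2024). The more general analysis of self-training by Wei et al. (2021) concerns global minimizers of a nonconvex objective. On the supervised side, Sabato et al. (2013) characterized the sample complexity of large-margin learning for a family of sub-Gaussian distributions.

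Hadjadj et al. (2021) connected self-training to learning halfspaces under Massart noise. Their algorithm builds a list of halfspaces by exploring the unsigned margins of unlabeled examples and pruning confident ones. They ask how much is really gained over supervised learning. Their analysis aims at the optimal error and assumes that the margin thresholds are close to the radius of the remaining data. Some restriction is needed, since for general marginals it is hard to improve on the noise bound $\eta$ (Nasser and Tiegel, 2022; Diakonikolas et al., 2022). Error $\eta+\epsilon$ is attainable in polynomial time (Diakonikolas et al., 2019; Chen et al., 2020). At margin $\gamma$, it is attainable with $\tilde O(\gamma^{-2}\epsilon^{-2})$ labels (Chandrasekaran et al., 2024; Diakonikolas and Zarifis, 2024).

In this paper, we replace $\gamma^{-2}$ by the logarithm of the number of compatible hyperplanes. Like that of Hadjadj et al., our algorithm grows a list of halfspaces from unlabeled data. Its pseudo-labels, however, only propose directions. The true labels decide how to combine them.

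We make three contributions.

**(a)** We prove that few compatible hyperplanes force a low-dimensional structure. Once each example is divided by its distance to the target hyperplane, most of the data have small variance outside $O(\log N)$ directions (Theorem 2.2).

**(b)** We give a polynomial-time algorithm that exploits this structure, although it depends on the unknown target (Theorem 4.1). To our knowledge, this is the first efficient algorithm whose label complexity is bounded in terms of the number of margin-compatible hyperplanes on every distribution. The result appears to be new even without noise. A variant reaches the optimal error, in quasi-polynomial time when $N$ is quasi-polynomial (Theorem 4.5).

**(c)** We exhibit problems on which the algorithm uses $O(\log^2 d)$ labels at fixed accuracy, while every supervised learner needs $d^{0.9}$. The same construction shows that a polynomial relaxation of the margin is necessary in the statistical-query model (Theorem 5.1).

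Section 2 sets up the problem and proves (a). Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves (c), and Section 6 concludes.

## 2 Framework and Notations

Examples $x$ follow an arbitrary distribution $\mathcal D_x$ on the unit ball of $\mathbb R^d$. We write $h_w(x)=\operatorname{sign}\langle w,x\rangle$, with $\operatorname{sign}0=1$. The target is $h_{w^*}$, where $\|w^*\|\le1$. For matrices, $\|\cdot\|$ is the operator norm. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences and are not optimized. Running times count real arithmetic operations. Throughout, $0<\epsilon\le1/4$ and $0<\gamma\le1$.

**Definition 2.1** (noise oracle; Massart and Nédélec, 2006). A labeled example is a pair $(x,y)$ with $x\sim\mathcal D_x$. The label is $-h_{w^*}(x)$ with probability $\eta(x)$, and $h_{w^*}(x)$ otherwise. The function $\eta(\cdot)$ is unknown and satisfies $\eta(x)\le\eta<1/2$.

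We put $\beta=1-2\eta$, $\operatorname{err}(w)=\mathbb P[h_w(x)\ne y]$ and $\eta^*=\operatorname{err}(w^*)$. The *distance* between two classifiers is the probability under $\mathcal D_x$ that they disagree.

### 2.1 Learning objective

The halfspaces compatible with $\mathcal D_x$ at margin $\gamma$ and tolerance $\rho$ form the class
$$\mathcal C(\gamma,\rho)=\big\{w:\ \|w\|\le1,\ \ \mathbb P[\,|\langle w,x\rangle|<\gamma\,]\le\rho\big\}.$$
For a class $\mathcal C$, let $N(\mathcal C,r)$ be the largest size of a subset with pairwise distances greater than $r$. Such a subset is also an $r$-cover. The following bound is classical.

**Claim 2.1** (Benedek and Itai, 1991). Suppose that a learner knows $\mathcal D_x$ and receives $\ell$ noise-free labeled examples. If, for every target in $\mathcal C$, its output is within distance $r/2$ of the target with probability at least $1/2$, then $\ell\ge\log_2N(\mathcal C,r)-1$.

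*Proof.* Fix the $\ell$ points and the learner's coins. There are at most $2^\ell$ possible outputs, and each is within $r/2$ of at most one member of the packing. Summing the success probabilities over the packing gives $N(\mathcal C,r)/2\le2^\ell$. ∎

Our only assumption is that $w^*\in\mathcal C(\gamma,\epsilon)$. We seek an efficient learner whose number of labels is nearly linear in $\log N$.

We will in fact only count the halfspaces whose unsigned margin is comparable to that of the target:
$$\mathcal C^*(\alpha,\rho)=\big\{w:\ \|w\|\le1,\ \ \mathbb P[\,|\langle w,x\rangle|<\alpha|\langle w^*,x\rangle|\,]\le\rho\big\}.$$
For every pair $(\gamma',\rho')$,
$$w^*\in\mathcal C(\gamma',\rho')\quad\Longrightarrow\quad\mathcal C^*(\alpha,\rho)\subseteq\mathcal C(\alpha\gamma',\rho+\rho').\tag{1}$$
A bound in terms of $\mathcal C^*$ therefore covers all margin assumptions that the target satisfies.

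### 2.2 Problem resolution

We first turn the count of compatible halfspaces into a linear-algebraic quantity.

**Definition 2.2.** The *margin dimension* $k(\epsilon,\tau)$ of the target is the smallest dimension of a subspace $V^*$ with the following property. There is a set $G$ of probability at least $1-3\epsilon$, on which $\langle w^*,x\rangle\neq0$, such that
$$\mathbb E\left[\mathbb 1_G\,\frac{\langle u,x\rangle^2}{\langle w^*,x\rangle^2}\right]\le\tau^2\qquad\text{for every unit vector }u\perp V^*.\tag{2}$$

Condition (2) constrains each direction separately. The total energy of the data outside $V^*$ may be much larger than the energy inside it.

**Theorem 2.2.** Let $w^*\in\mathcal C(\gamma,\epsilon)$ and $\tau,\rho\in(0,1]$. Then
$$k(\epsilon,\tau)\le C\ln\Big(2N\big(\mathcal C^*(\tau\rho/20,\rho),\ \epsilon/1000\big)\Big).$$

The proof uses a normalization related to those of Maronna (1976) and Forster (2002), with an added spectral cutoff. The cutoff prevents many weak directions from counting as a few strong ones. The use of Gaussian combinations to preserve an unsigned margin follows Karnin et al. (2012).

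*Proof.* We may assume that $j=k(\epsilon,\tau)-1\ge1$. Put $\lambda=\epsilon/j$ and $G_0=\{|\langle w^*,x\rangle|\ge\gamma\}$. Let $\tilde x=x/|\langle w^*,x\rangle|$ on $G_0$, and $\tilde x=0$ elsewhere.

*A fixed point.* Let $\chi$ be $0$ on $[0,\tau^2/4]$, $1$ on $[\tau^2/2,\infty)$, and linear in between. Let $f(t)=\lambda\chi(t)/t$, with $f(0)=0$. For $X\succeq0$, define
$$M(X)=\mathbb E\frac{\tilde x\tilde x^\top}{1+\tilde x^\top X\tilde x}.$$
Apply $f$ to matrices through their eigenvalues. Then $X\mapsto f(M(X))$ is a continuous self-map of the compact convex set $\{0\preceq X\preceq4\lambda\tau^{-2}I\}$. By Brouwer's theorem, it has a fixed point $X$.

Write $M=M(X)$, $\kappa=\operatorname{tr}\chi(M)$, $p=\lambda\kappa$ and $\xi=X^{1/2}\tilde x$. Since $X$ commutes with $M$,
$$\mathbb E\frac{\xi\xi^\top}{1+\|\xi\|^2}=\lambda\chi(M)\preceq\lambda I,\qquad\mathbb E\frac{\|\xi\|^2}{1+\|\xi\|^2}=p,\qquad\operatorname{tr}X\le\frac{4p}{\tau^2}.\tag{3}$$

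Suppose that $\kappa\le j$. The eigenvectors of $M$ with eigenvalue at least $\tau^2/2$ then span a space $V^*$ of dimension at most $j$. By (3), the set $G=G_0\cap\{\|\xi\|\le1\}$ has probability at least $1-\epsilon-2p\ge1-3\epsilon$. Every unit $u\perp V^*$ satisfies $\mathbb E[\mathbb 1_G\langle u,\tilde x\rangle^2]\le2u^\top Mu\le\tau^2$. This contradicts the definition of $j$. Hence $\kappa>j$ and $p>\epsilon$.

*A random compatible halfspace.* Let $g\sim\mathcal N(0,I)$ and
$$W=w^*+p^{-1/2}X^{1/2}g.$$
By (3), $\mathbb E\|W\|^2\le5/\tau^2$, so $\|W\|\le5/\tau$ with probability at least $4/5$.

Fix $x$ with $\langle w^*,x\rangle\ne0$. The ratio $\langle W,x\rangle/\langle w^*,x\rangle$ is Gaussian with mean $1$. Whatever its variance, its density on $[-1/2,1/2]$ is at most $1/2$. So its absolute value is below $\rho/4$ with probability at most $\rho/4$. By Markov's inequality, the set of $x$ for which this happens has mass at most $\rho$ with probability at least $3/4$. Therefore
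$$\mathbb P\big[\tau W/5\in\mathcal C^*(\tau\rho/20,\rho)\big]\ge1/2.\tag{4}$$

*It is far from any fixed classifier.* Let $\nu$ be the probability measure with density $\|\xi\|^2/(p(1+\|\xi\|^2))$ relative to $\mathcal D_x$. Put $\bar\xi=\xi/\|\xi\|$. By (3), $\mathbb E_\nu\bar\xi\bar\xi^\top\preceq I/\kappa$. For $\nu$-almost every $x$,
$$h_W(x)=\operatorname{sign}\big(a(x)+\langle g,\bar\xi\rangle\big),\qquad a(x)=h_{w^*}(x)\sqrt p/\|\xi\|.$$
The set $\{\|\xi\|^2<p/2\}$ has $\nu$-measure at most $1/2$, and $|a(x)|\le\sqrt2$ outside it.

Fix a classifier $h$. With $\psi(t)=\min(1,\max(t,0))$, define
$$Z(g)=\mathbb E_\nu\,\psi\big(-h(x)(a(x)+\langle g,\bar\xi\rangle)\big).$$
The distance between $h_W$ and $h$ is at least $pZ(g)\ge\epsilon Z(g)$. Moreover,
$$\mathbb EZ\ge\tfrac12\,\mathbb P[\mathcal N(0,1)\ge1+\sqrt2]>2\cdot10^{-3},$$
and $|Z(g)-Z(g')|\le\mathbb E_\nu|\langle g-g',\bar\xi\rangle|\le\|g-g'\|/\sqrt\kappa$. By Gaussian concentration, $h_W$ is within distance $\epsilon/1000$ of $h$ with probability at most $\exp(-10^{-6}j/2)$.

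Take a union bound over a maximal packing of $\mathcal C^*(\tau\rho/20,\rho)$, of size $N$. With (4), this gives $N\exp(-10^{-6}j/2)\ge1/2$, which proves the theorem. ∎

This theorem does not yet give an algorithm. The subspace comes from a fixed-point argument, and the normalization in (2) involves the unknown target. The algorithm will normalize by its own current margins instead. When these are not much smaller than the target's margins, unlabeled data reveal part of $V^*$. When they are much smaller, the next label is informative.

## 3 Self-Training with Halfspaces

The algorithm maintains a list of orthonormal vectors $e_1,\dots,e_m$. We denote their span by $V$, and the orthogonal projection onto $V^\perp$ by $P$. It also maintains a log-concave distribution $\mu$ on the cube $\{\sum_iv_ie_i:|v_i|\le2\}$. Its parameters are
$$K=\frac{805}\beta,\qquad\gamma_0=\frac{\gamma\sqrt\epsilon}K,\qquad\Lambda=\ln\frac2{\epsilon\gamma_0},\qquad\Gamma=\frac1{\epsilon\gamma_0^2},\qquad\theta=\frac{c_0\beta^2\epsilon}{\eta+\epsilon},$$
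where $c_0$ is a small absolute constant. Note that $\Lambda=O(\log\frac1{\beta\gamma\epsilon})$.

---

**Algorithm 1.** Input: $\epsilon,\gamma,\eta$ and a number of rounds $T$. Start with the empty list and with $\mu$ the point mass at $0$. For $t=1,\dots,T$:

1. **Current halfspace.** Estimate the mean $w=w_t$ and the covariance $\Sigma$ of $\mu$. Set
$$r(x)=\tfrac\beta{48}\sqrt{x^\top\Sigma x},\qquad b(x)=\max\{|\langle w,x\rangle|,\ r(x),\ \gamma_0\}.$$

2. **Exploration.** Start with $X=0$. For the current $X$, define
$$s(x)=\sqrt{x^\top Xx},\qquad n(x)=\max\{b(x),s(x)\},\qquad M=\mathbb E\frac{Pxx^\top P}{n(x)^2}.$$
Compute the empirical version $\hat M$ on fresh unlabeled examples, and let $\hat p=\operatorname{tr}(\hat MX)\in[0,1]$. If $\|\hat M\|\le\epsilon(\hat p+\epsilon/2)$, go to step 3. Otherwise, take a unit top eigenvector $u$ of $\hat M$, set $X\leftarrow(1-\lambda)X+\lambda uu^\top/\epsilon$ with $\lambda=\epsilon/(4\Gamma^2)$, and repeat with the new $X$.

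3. **Labeled update.** Draw one labeled example. Multiply the density of $\mu$ by $e^{-\theta\mathcal L(v)}$ and normalize, where $\mathcal L$ is defined in (5).

4. **Pseudo-labeling.** With probability $\theta\hat p/\Lambda$, do the following. Step 2 has written $\epsilon X=\sum_ia_iu_iu_i^\top$ with $a_i\ge0$ and $\sum_ia_i\le1$. Take $u=u_i$ with probability $a_i$, and $u=0$ with the remaining probability. Let $g=\hat Mu$. If $g\ne0$, append $g/\|g\|$ to the list, and extend $\mu$ by an independent coordinate uniform on $[-2,2]$.

Output $w_1,\dots,w_T$.

---

Exploration looks for directions with a large unsigned margin on the examples about which the current halfspace is unsure. Confident examples are softly pruned, since their weight $1/n(x)^2$ is small. The repeated use of reweighted top eigenvectors resembles the algorithm of Karnin et al. (2012). In step 4, $g$ is the empirical mean of
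$$\frac{|\langle u,x\rangle|}{n(x)^2}\,h_u(x)\,Px.$$
It is thus a weighted mean classifier trained on examples pseudo-labeled by $h_u$.

To define the loss, call $x$ *uncertain* if $|\langle w,x\rangle|<r(x)$. Put
$$\omega(x)=\frac{\max\{\gamma_0,s(x)\}^2}{n(x)^2}\in(0,1].$$
For a labeled example $(x,y)$, let
$$\mathcal L(v)=\frac{\mathcal L_0(\langle v,x\rangle)-\omega(x)\,y\langle v,x\rangle}{n(x)},\qquad\mathcal L_0(\zeta)=\begin{cases}(\beta|\zeta|-y\zeta)/2&\text{if $x$ is uncertain},\\(\beta h_w(x)\zeta-y\zeta)/2&\text{otherwise}.\end{cases}\tag{5}$$

The function $\mathcal L_0$ is the leaky ReLU loss of Diakonikolas et al. (2019), or its linearization at $w$. Division by the current margin comes from Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024). The term involving $\omega$ makes a label informative when the algorithm underestimates the target's margin. Since $\mathcal L$ is convex, $\mu$ remains log-concave, as in continuous exponential weights (Narayanan and Rakhlin, 2010).

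Let $m_\mu(x)$ and $\sigma_\mu(x)$ be the mean and standard deviation of $\langle v,x\rangle$ for $v\sim\mu$. We call the estimates *accurate* if, for all $x$,
$$|\langle w,x\rangle-m_\mu(x)|\le\tfrac{\beta\epsilon}{48}\sigma_\mu(x),\qquad\sigma_\mu(x)\le\sqrt{x^\top\Sigma x}\le2\sigma_\mu(x),\qquad\|\hat M-M\|\le\tfrac{\epsilon^2}8.\tag{6}$$

**Claim 3.1.** Algorithm 1 can be implemented with $\operatorname{poly}(d,T,1/\gamma,1/\epsilon,1/\beta)$ time and unlabeled examples, so that all estimates are accurate with probability at least $3/4$. With accurate estimates, at the end of each exploration the number $p=\operatorname{tr}(MX)=\mathbb E[s^2/n^2]$ satisfies
$$|\hat p-p|\le\epsilon/8,\qquad\max\{\|M\|,\|\hat M\|\}\le\epsilon(p+\epsilon).\tag{7}$$

*Proof.* The matrix $X$ is always supported on $V^\perp$ and has trace at most $1/\epsilon$. So (7) follows from (6) and the stopping rule.

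To bound the length of an exploration, let $\phi(t)=t$ on $[0,1]$ and $\phi(t)=1+\ln t$ for $t>1$. Put $F(X)=\mathbb E\,\phi(s^2/b^2)$. The derivative $\phi'(t)=1/\max(1,t)$ is $1$-Lipschitz, and $s^2/b^2\in[0,\Gamma]$. If the stopping rule fails, the derivative of $F$ in the direction $uu^\top/\epsilon-X$ is
$$u^\top Mu/\epsilon-\operatorname{tr}(MX)\ge\epsilon/4.$$
The update therefore increases $F$ by at least $\lambda\epsilon/4-\lambda^2\Gamma^2/2=\epsilon^2/(32\Gamma^2)$. As $0\le F\le\Gamma$, there are at most $32\Gamma^3/\epsilon^2$ updates. We abort any run that exceeds this number.

Each summand of $\hat M$ has Frobenius norm at most $\gamma_0^{-2}$. By Chebyshev's inequality, polynomially many unlabeled examples make all these estimates accurate with probability at least $7/8$.

Finally, the negative log-density of $\mu$ is an explicit convex, $(2T/\gamma_0)$-Lipschitz function on a cube of side $4$ and dimension at most $T$. Such a density can be sampled to any inverse-polynomial total variation error in polynomial time (Applegate and Kannan, 1991; Lovász and Vempala, 2007). Standardized one-dimensional marginals of log-concave laws have bounded fourth moments. Hence the empirical mean and twice the empirical covariance of polynomially many samples satisfy (6) in all rounds with probability at least $7/8$. ∎

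In the analysis, we replace any inaccurate estimate by its exact value. The modified run always satisfies (6), and it coincides with the real run with probability at least $3/4$.

## 4 Corruption Noise and Generalization Guarantees

Given $\ell$ labeled examples, the learner divides half of them among $\lceil\log_2(2/\delta)\rceil$ independent runs of Algorithm 1. It returns the iterate with the smallest error on the other half.

**Theorem 4.1.** Let $\mathcal D_x$ be any distribution on the unit ball, and let $w^*\in\mathcal C(\gamma,\epsilon)$. Put
$$N=N\big(\mathcal C(c\beta\epsilon^2\gamma,\,2\epsilon),\ c\epsilon\big).$$
Suppose that the labels follow Definition 2.1 and that
$$\ell\ \ge\ C\,\frac{\eta+\epsilon}{\beta^2\epsilon^2}\,\ln(2N)\,\ln^2\!\Big(\frac1{\beta\gamma\epsilon}\Big)\ln\frac2\delta.$$
Then, with probability at least $1-\delta$, the learner returns a halfspace $\hat w$ with
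$$\operatorname{err}(\hat w)\le\eta+C\epsilon.$$
It uses $\operatorname{poly}(d,\ell,1/\gamma,1/\epsilon,1/\beta)$ time and unlabeled examples, and it does not need to know $N$. The same conclusion holds with the margin dimension $k(\epsilon,\epsilon/K)$ in place of $\ln(2N)$.

By Claim 2.1, at least $\log_2N-1$ labels are needed to learn the relaxed class to accuracy $c\epsilon/2$ on this same marginal, even with unlimited computation. For $\eta=0$, the theorem gives the Balcan–Blum bound for that class, up to a squared logarithm.

We use two standard properties of log-concave laws.

**Lemma 4.2** (Lovász and Vempala, 2007, Section 5). A linear image of a log-concave random vector is log-concave. A real log-concave variable $\zeta$ with standard deviation $\sigma>0$ has density at most $1/\sigma$, and $\mathbb P[|\zeta-\mathbb E\zeta|>t\sigma]\le e^{1-t}$.

The density bound gives $\mathbb E|\zeta|\ge\sigma/4$. The tail bound implies that every $\kappa$-Lipschitz function $f$ with $\kappa\sigma\le c$ satisfies
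$$\ln\mathbb Ee^{-f(\zeta)}\le-\mathbb Ef(\zeta)+C\kappa^2\sigma^2.\tag{8}$$

The proof of the theorem uses two nonnegative potentials. Let $k=k(\epsilon,\epsilon/K)$. Fix $V^*$ and $G$ as in Definition 2.2, and let $P^*$ be the projection onto $V^*$. Let $q$ be the uniform distribution on the box
$$\Big\{\textstyle\sum_iv_ie_i:\ |v_i-\langle w^*,e_i\rangle|\le\epsilon\gamma_0\Big\}.$$
With $R=(\epsilon\gamma_0)^{-2}$, define
$$\Phi=\operatorname{KL}(q\,\|\,\mu),\qquad\Psi=\ln\det(I+R^2P^*PP^*).$$
The first measures what remains to be learned inside $V$. The second measures how much of $V^*$ lies outside $V$. Initially, $\Phi=0$ and $\Psi\le4k\Lambda$.

In the next two lemmas, we condition on the history up to the end of step 2 of a round, and $\Delta$ denotes the change during that round. Define
$$z=\mathbb E\big[\omega(x)\,\mathbb 1_{|\langle w^*,x\rangle|>Kn(x)}\big].$$
This is the weighted mass of examples on which the algorithm badly underestimates the target's margin.

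**Lemma 4.3.** If $\operatorname{err}(w)\ge\eta$, then
$$\mathbb E\,\Delta\Phi\le\theta\Big(-\tfrac12(\operatorname{err}(w)-\eta)-800z+8p+17\epsilon\Big).$$

*Proof.* Step 3 changes $\Phi$ by exactly
$$\theta\,\mathbb E_q\mathcal L+\ln\mathbb E_\mu e^{-\theta\mathcal L}.\tag{9}$$

*The loss near the target.* We have $\mathbb E[y\mid x]\langle w^*,x\rangle\ge\beta|\langle w^*,x\rangle|$. In both cases of (5), this gives $\mathbb E[\mathcal L_0(\langle w^*,x\rangle)\mid x]\le0$. Hence
$$\mathbb E\,\mathcal L(w^*)\le-\beta\,\mathbb E\big[\omega|\langle w^*,x\rangle|/n\big]\le-805z.$$
As a function of $\langle v,x\rangle$, the loss is $(2/n)$-Lipschitz. A sample from $q$ has the form $w^*-Pw^*+v'$, where $v'$ has independent centered coordinates bounded by $\epsilon\gamma_0$. Thus $\mathbb E_{v'}|\langle v',x\rangle|\le\epsilon\gamma_0\le\epsilon n$. By (7), $\mathbb E[|\langle Pw^*,x\rangle|/n]\le\|M\|^{1/2}\le p+\epsilon$. It follows that
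$$\mathbb E\,\mathbb E_q\mathcal L\le-805z+2p+4\epsilon.\tag{10}$$

*The mean loss under $\mu$.* Fix $(x,y)$. Let $E=\mathbb 1_{h_w(x)\neq y}$, and let $U$ be the indicator that $x$ is uncertain. By (6), $|m_\mu-\langle w,x\rangle|\le\epsilon r\le\epsilon n$. In particular $|m_\mu|\le2n$, so the term involving $\omega$ contributes at least $-2\omega$ to $\mathbb E_\mu\mathcal L$.

If $U=0$, then $\mathcal L_0(\zeta)=(E-\eta)h_w(x)\zeta$, and either $n=|\langle w,x\rangle|$ or $\omega=1$. Therefore
$$\mathbb E_\mu\mathcal L_0/n\ge(E-\eta)|\langle w,x\rangle|/n-\epsilon\ge E-\eta-\omega-\epsilon.$$

If $U=1$, then $|m_\mu|\le2r$ and $\beta\,\mathbb E_\mu|\langle v,x\rangle|\ge\beta\sigma_\mu/4\ge6r$. Hence $\mathbb E_\mu\mathcal L_0\ge2r$. Either $n=r$ or $\omega=1$, so $\mathbb E_\mu\mathcal L_0/n\ge2-2\omega$.

In both cases,
$$\mathbb E_\mu\mathcal L\ge E-\eta+U-4\omega-\epsilon.\tag{11}$$

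*The fluctuation under $\mu$.* As a function of $\langle v,x\rangle$, the Lipschitz constant of $n\mathcal L$ is at most $|E-\eta|+\omega$ if $U=0$, and at most $2$ in any case. Its square is at most $4(E+\eta+\omega+U)$. Also, $\sigma_\mu/n\le48/\beta$. For small enough $c_0$, inequality (8) therefore applies and gives
$$\ln\mathbb E_\mu e^{-\theta\mathcal L}\le-\theta\,\mathbb E_\mu\mathcal L+\frac{\theta\epsilon}{2(\eta+\epsilon)}(E+\eta+\omega+U).$$
(This is trivial if $\sigma_\mu=0$.) Since $\operatorname{err}(w)\ge\eta$, the expectation of the last term is at most
$$\theta\Big(\tfrac12(\operatorname{err}(w)-\eta)+\epsilon+\tfrac12\mathbb E\omega+\tfrac12\mathbb EU\Big).$$
Together with (10) and (11), this bounds the expectation of (9) by
$$\theta\Big(-\tfrac12(\operatorname{err}(w)-\eta)-805z+2p+5\,\mathbb E\omega+6\epsilon\Big).$$

If $\gamma\le|\langle w^*,x\rangle|\le Kn$, then $\gamma_0^2/n^2\le\epsilon$, and so $\omega\le s^2/n^2+\epsilon$. The examples with $|\langle w^*,x\rangle|<\gamma$ have mass at most $\epsilon$. Thus $\mathbb E\omega\le z+p+2\epsilon$.

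Finally, a new coordinate increases $\Phi$ by exactly $\ln(2/(\epsilon\gamma_0))=\Lambda$. Step 4 therefore adds at most $\theta\hat p\le\theta(p+\epsilon)$ in expectation. Summing these bounds proves the lemma. ∎

The term $8p$ is the price of working in $V$ alone. The next lemma compensates for it whenever $z$ does not.

**Lemma 4.4.** The potential $\Psi$ never increases. If $p\ge100(z+3\epsilon)$, then
$$\mathbb E\,\Delta\Psi\le-\frac{\theta p}{40\Lambda}.$$

*Proof.* The first statement holds because $P$ only decreases. For the second, note that $\epsilon\le p/300$. By (7), $\hat p\ge0.99p$ and $\|M\|,\|\hat M\|\le1.01\epsilon p$.

Let $A=G\cap\{|\langle w^*,x\rangle|\le Kn\}$. Since $s^2/n^2\le\omega\le1$,
$$\mathbb E[\mathbb 1_{A^c}s^2/n^2]\le3\epsilon+z\le p/100.\tag{12}$$
By (2) with $\tau=\epsilon/K$,
$$\mathbb E[\mathbb 1_A\langle u',x\rangle^2/n^2]\le\epsilon^2\qquad\text{for every unit }u'\perp V^*.\tag{13}$$

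Condition on step 4 being executed. Its random vector $u$ lies in $V^\perp$ and satisfies $\mathbb E_uuu^\top=\epsilon X$. Put $f_u(x)=\langle u,x\rangle/n(x)$, so that $\mathbb E_uf_u^2=\epsilon s^2/n^2$. Define
$$v=P^*\,\mathbb E_x[\mathbb 1_Af_u\,x/n]\in V^*.$$
Then $\|v\|\le\gamma_0^{-2}$ and
$$g-Pv=(\hat M-M)u+P\,\mathbb E_x[\mathbb 1_{A^c}f_u\,x/n]+P(I-P^*)\,\mathbb E_x[\mathbb 1_Af_u\,x/n].$$
We bound the squared norms of the three terms, averaged over $u$.

- The first is at most $\epsilon^4/64\le10^{-6}(\epsilon p)^2$.
- By Cauchy–Schwarz and (12), the second is at most $\|M\|\,\mathbb E_u\mathbb E_x[\mathbb 1_{A^c}f_u^2]\le0.011(\epsilon p)^2$.
- By Cauchy–Schwarz and (13), the third is at most $\epsilon^2\,\mathbb E_u\mathbb E_xf_u^2=\epsilon^3p\le(\epsilon p)^2/300$.

Hence $\mathbb E_u\|g-Pv\|^2\le0.045(\epsilon p)^2$.

On the other hand, $\mathbb E_u\|g\|\ge\mathbb E_u\langle u,\hat Mu\rangle=\epsilon\hat p\ge0.99\epsilon p$, and always $\|g\|\le1.01\epsilon p$. The variable
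$$\frac{\|g\|^2-4\|g-Pv\|^2}{(\epsilon p)^2}$$
thus has mean at least $0.8$ and is at most $1.03$. It exceeds $1/4$ with probability at least $1/2$. On this event,
$$\|g\|\ge\epsilon p/2\ge\epsilon^2,\qquad\|g-Pv\|\le\|g\|/2.$$
The new direction $e=g/\|g\|\in V^\perp$ then satisfies $\langle e,v\rangle=\langle e,Pv\rangle\ge\|g\|/2$. Moreover, $\|Pv\|\le\frac32\|g\|$ and $\|v\|\le R\|g\|$.

Appending $e$ replaces $Q=I+R^2P^*PP^*$ by $Q-R^2(P^*e)(P^*e)^\top$. By the matrix determinant lemma and Cauchy–Schwarz, the determinant is multiplied by
$$1-R^2(P^*e)^\top Q^{-1}P^*e\ \le\ 1-\frac{R^2\langle e,v\rangle^2}{\|v\|^2+R^2\|Pv\|^2}\ \le\ \frac{12}{13}.$$
So $\Psi$ decreases by at least $1/13$ on this event. Its expected decrease is at least $(\theta\hat p/\Lambda)/26\ge\theta p/(40\Lambda)$. ∎

*Proof of Theorem 4.1.* Put $\Xi=\Phi+320\Lambda\Psi\ge0$. Initially, $\Xi\le1280k\Lambda^2$. Let $t_0$ be the first round with $\operatorname{err}(w_t)\le\eta+5000\epsilon$, or $T+1$ if there is none.

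Consider a round $t<t_0$. If $p\ge100(z+3\epsilon)$, Lemma 4.4 cancels the term $8p$ of Lemma 4.3. Otherwise, $8p\le800z+2400\epsilon$. In both cases,
$$\mathbb E\,\Delta\Xi\le\theta\Big(-\tfrac12(\operatorname{err}(w_t)-\eta)+2417\epsilon\Big)\le-\frac\theta{100}(\operatorname{err}(w_t)-\eta).$$
Summing over the rounds and using $\Xi\ge0$, we get
$$\mathbb E\sum_{t<t_0}(\operatorname{err}(w_t)-\eta)\le\frac{Ck\Lambda^2}\theta.\tag{14}$$
Each summand exceeds $\epsilon$. So $t_0\le T$ with probability at least $3/4$ once $T\ge4Ck\Lambda^2/(\theta\epsilon)$. Allowing for inaccurate estimates, a real run succeeds with probability at least $1/2$. At least one of the independent runs succeeds with probability at least $1-\delta/2$.

For validation, we use a standard consequence of Bernstein's inequality. Among $J$ fixed classifiers whose smallest error is $e_0$, the empirical minimizer on
$$C(e_0+\epsilon)\,\epsilon^{-2}\ln(2J/\delta)\tag{15}$$
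fresh examples has error at most $e_0+\epsilon$, with probability at least $1-\delta/2$. Here $J\le\ell$ and $e_0\le\eta+5000\epsilon$. Also $k\ge1$, as one sees by taking $u$ parallel to $w^*$ in (2). So $\ell/2$ examples suffice.

This proves the statement in terms of $k$. Theorem 2.2 with $\tau=\epsilon/K$ and $\rho=\epsilon$, together with (1), gives $k\le C\ln(2N)$. Claim 3.1 gives the bounds on time and unlabeled examples. ∎

The validation step also protects against harm from unlabeled data. If a supervised classifier, trained without the validation sample, is added to the candidates, then (15) shows that the output's error exceeds that classifier's by at most $\epsilon$.

We next turn to the optimal error $\eta^*$, the benchmark of Hadjadj et al. (2021). It is reached by training on the algorithm's own predictions and reversing a few of them.

**Theorem 4.5.** Let $w^*\in\mathcal C(\gamma,\epsilon)$, and suppose that we are given a bound $N\ge N(\mathcal C(c\epsilon^2\gamma,2\epsilon),c\epsilon)$. Put
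$$J=\exp\Big(C\ln(2N)\,\ln^2\frac1{\gamma\epsilon}\,\ln\frac1\epsilon\Big)\ln\frac2\delta.$$
In time $\operatorname{poly}(d,J)$ and from unlabeled data alone, one can list at most $J$ halfspaces such that, with probability at least $1-\delta/2$, one of them is within distance $5000\epsilon$ of $h_{w^*}$. Consequently, $C(\eta^*+\epsilon)\epsilon^{-2}\ln(2J/\delta)$ labels suffice for error $\eta^*+C\epsilon$ with probability at least $1-\delta$, under arbitrary label noise.

*Proof.* Imagine running Algorithm 1 with $\eta=0$ on the clean labels $h_{w^*}(x)$. Then $\theta=c_0$. By (14) and Theorem 2.2, the expected number of prediction mistakes before round $t_0$ is at most $H/8$, for an integer $H=\Theta(\Lambda^2\ln(2N))$. Take $T=\lceil H/\epsilon\rceil$. With probability at least $1/2$, all estimates are accurate, $t_0\le T$, and at most $H$ mistakes precede $t_0$.

Now fix the unlabeled examples and the coins. For each set $S$ of at most $H$ rounds, run the algorithm with the pseudo-label $h_{w_t}(x)$ in step 3, reversed when $t\in S$. On the event above, one of these runs agrees with the imagined run until $w_{t_0}$ is computed. Together they produce at most $T(eT/H)^H$ halfspaces.

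Repeating this $\lceil\log_2(2/\delta)\rceil$ times gives the list. The triangle inequality and (15) give the last statement. ∎

## 5 Comparison with Other Learners

We compare our learner with supervised learners and with other efficient semi-supervised ones. A *statistical query* of tolerance $\zeta$ returns the expectation under $\mathcal D_x$ of a chosen function with values in $[-1,1]$, up to an adversarial error $\zeta$. Algorithm 1 needs unlabeled data only to estimate $M$ to inverse-polynomial accuracy, so it can be implemented with such queries. The learners below see their labeled examples in full and have unlimited computation.

**Theorem 5.1.** Fix $C_1\ge1$, and consider either of two settings.

1. The learner is supervised, and $a>0$ is arbitrary.
2. The learner may also make $d^B$ statistical queries of tolerance $d^{-B}$, for an integer $B\ge1$, and $a=1/(200B)$.

For every sufficiently small $\epsilon$, and then every sufficiently large $d$, there are $\gamma=\Theta_\epsilon(d^{-1/2})$ and a family of noise-free problems in $\mathbb R^{d+1}$ such that each problem satisfies
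$$w^*\in\mathcal C(\gamma,\epsilon),\qquad N\big(\mathcal C(\epsilon^a\gamma,2\epsilon),\ \epsilon^2\big)\le4.$$
On some problem of the family, any given learner with at most $d^{0.9}$ labels has error greater than $C_1\epsilon$ with probability at least $0.9$.

In the first setting, take $a=3$. Theorem 4.1 then needs only $O(\epsilon^{-1}\log^2(d/\epsilon))$ labels on this family, against $d^{0.9}$ for supervised learners.

The second setting shows that the factor $\epsilon^2$ in Theorem 4.1 cannot be replaced by $\epsilon^{o(1)}$ for learners that use polynomially many queries of inverse-polynomial tolerance. The proof uses the hidden-direction method of Diakonikolas et al. (2017).

*Proof.* *Construction.* Let $m=0$ in the first setting and $m=50B$ in the second. Put $D=\epsilon^{-2a}$ and $\pi=10C_1\epsilon$. Let $\varphi$ be the standard Gaussian density, and let $f$ be the polynomial of degree at most $m$ with
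$$\int_{-1}^1t^jf(t)\,dt=\pi\int_D^{D+1}t^j\,dt\qquad(0\le j\le m).$$
On $[-1,1]$ we have $|f|\le C_m\pi(D+1)^m$, which tends to $0$ with $\epsilon$. For small $\epsilon$, therefore,
$$H=(\varphi-f\mathbb 1_{[-1,1]})+\pi\mathbb 1_{[D,D+1]}=(1-\pi)H_++\pi H_-$$
is a mixture of two densities, with $H_+\le2\varphi$ and $H_-$ uniform on $[D,D+1]$. Its first $m$ moments are Gaussian, and $H/\varphi$ is bounded.

For a unit vector $v\in\mathbb R^d$, let $\xi$ have density $H$ along $v$ and be independently standard Gaussian on $v^\perp$. Set
$$x=\frac{(D,\xi)}{2\sqrt d},\qquad w^*=\frac{(1,-2v)}{\sqrt5},\qquad\gamma=\frac D{9\sqrt d}.$$
If $\|x\|>1$, rescale $x$ to norm $1$. This changes no sign, does not increase any margin, and has probability $o(1)$ as $d\to\infty$.

Apart from that event, the component $H_-$ is labeled $-1$ with margin $\gamma$. The component $H_+$ is labeled $+1$ with margin $\gamma$ unless $\langle v,\xi\rangle>D/4$, which has probability at most $2e^{-D^2/32}$. Thus $w^*\in\mathcal C(\gamma,\epsilon)$.

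*Few compatible halfspaces.* Let $\|w\|\le1$ and $r=\epsilon^{-a}/9$. On each component, $\langle w,(D,\xi)\rangle$ differs from a constant by less than $r$, except with probability at most $4e^{-(r-1)^2/2}\le\epsilon^2/2$. In these units, the margin $\epsilon^a\gamma$ equals $2r$.

If either constant has absolute value less than $r$, then $w$ violates this margin on mass at least $\pi/2>2\epsilon$. So every $w\in\mathcal C(\epsilon^a\gamma,2\epsilon)$ has a fixed sign on each component, outside total mass $\epsilon^2/2$. There are four pairs of signs, which proves the packing bound.

*A fixed function reveals little about $v$.* Let $F$ be a density with $F/\varphi$ bounded and with $j\ge0$ Gaussian moments. Put $\chi^2=\int F^2/\varphi-1$ and $L_v(\xi)=(F/\varphi)(\langle v,\xi\rangle)-1$. Expansion in Hermite polynomials gives, in Gaussian $L^2$,
$$|\langle L_v,L_{v'}\rangle|\le\chi^2|\langle v,v'\rangle|^{j+1}$$
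(Diakonikolas et al., 2017).

Fix a function $\psi$ with $|\psi|\le1$. Let $S=\{v:\langle L_v,\psi\rangle>\zeta\}$, and suppose that it has uniform measure $\sigma>0$ on the sphere. For fixed $v$, the set where $|\langle v,v'\rangle|>d^{-1/25}$ has measure at most $2e^{-d^{0.92}/2}$. Averaging over $S$ gives
$$\zeta^2\le\|\mathbb E_{v\in S}L_v\|^2\le\chi^2\Big(d^{-(j+1)/25}+2e^{-d^{0.92}/2}/\sigma\Big).$$
For large $d$, this forces $\sigma\le e^{-d^{0.91}}$ in each of the two cases
$$(F,j,\zeta)=(H,\,50B,\,d^{-B})\ \text{(second setting)},\qquad(F,j,\zeta)=(H_\pm,\,0,\,1/10).$$

*The lower bound.* Let the oracle answer each query with its expectation under standard Gaussian $\xi$ whenever this is within the tolerance. Fix the learner's coins and its labeled sample. The Gaussian answers then determine a list of queries and an output $h$.

For all $v$ outside a set of measure $\operatorname{poly}(d)\,e^{-d^{0.91}}$, two things hold. All the Gaussian answers are valid. Also, the probability of $\{h=-1\}$ under each component is within $1/10$ of its Gaussian probability. If that Gaussian probability is at least $1/2$, then $h$ has error at least $0.3$, owing to the component $H_+$. Otherwise, it has error at least $0.4\pi=4C_1\epsilon$, owing to $H_-$.

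Now take $v$ uniform. If the labeled sample were drawn independently of $v$, with Gaussian $\xi$ and uniform $y$, the success probability would be at most $\operatorname{poly}(d)\,e^{-d^{0.91}}$. The true law of $\ell$ labeled examples has density at most $(2\sup H/\varphi)^\ell=e^{O_\epsilon(\ell)}$ relative to this one. For $\ell\le d^{0.9}$, the true success probability therefore tends to $0$. ∎

## 6 Conclusion

The label savings promised by low-density separation can be obtained in polynomial time on every distribution, and under Massart noise, once the margin is relaxed by a factor polynomial in the accuracy. A small number of compatible hyperplanes forces a small margin dimension. The algorithm finds the relevant directions from pseudo-labeled data, while the true labels correct its estimate of the margins.

Three questions remain. Theorem 5.1 rules out a relaxation of $\epsilon^{o(1)}$ for statistical-query algorithms, but it does not determine the best exponent. The upper bound exceeds the lower bound of Claim 2.1 by a factor $1/\epsilon$ without noise and $1/\epsilon^2$ with noise, apart from logarithms. Finally, it is open whether the optimal error $\eta^*$ can be approached in time polynomial in $N$.
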